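\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref,enumitem,bm,esint}
\usepackage[margin=30mm]{geometry}

\newcommand{\vp}{\varphi}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bE}{\bar{\mathcal{E}}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pd}{\partial}
\newcommand{\no}[1]{\| #1 \|}
\newcommand{\dx}{\,dx}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
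\numberwithin{equation}{section}

\title{The least stress that a tumour exerts on its host}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the optimal control of a phase field tumour model, Garcke, Lam and Signori proposed to penalise the mechanical stress carried by the healthy tissue. We ask how small this stress can be for a tumour of given volume, and answer the question up to constants for every elasticity tensor and every misfit strain in two and three dimensions. If a tumour in $\R^3$ has volume $V$ and its shadows have mean area $A$, then the squared $L^2$-norm of the stress in the host is at least $cV^2A^{-3/2}$. The only exception is an eigenstress of rank one, for which the bound is $cV^5A^{-6}\log(2+A^3/V^2)$. Lenses and needles attain these bounds up to constants. The lower bounds of Kn\"upfer and Kohn for compatible elastic inclusions and of Kn\"upfer and Nolte for magnetic domains both follow, in a stronger form. We also obtain inequalities with sharp constants for isotropic swelling, and a lower bound for the stress term of the cost functional that holds under any therapy.
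\end{abstract}

\section{Introduction}
A solid tumour needs more room than the tissue it replaces. The resulting stress is shared between the tumour, where it slows down proliferation \cite{Helm}, and the surrounding host, where it compresses vessels and organs \cite{Sty}. Garcke, Lam and Signori \cite{GLS1,GLS2} describe these effects with a phase field $\vp$, equal to $1$ in the tumour and $-1$ in the host, a chemical potential $\mu$, a nutrient $\sigma$ and a displacement $\bu$. In $Q=\Omega\times(0,T)$, where $\Omega\subset\R^d$ and $d\in\{2,3\}$, their system reads
\begin{subequations}\label{state}
\begin{align}
\vp_t&=\Delta\mu+U(\vp,\sigma,\E(\bu)),&\mu&=-\Delta\vp+\Psi'(\vp)-\chi\sigma-\W_{,\E}:\E^*,\\
\beta\sigma_t&=\Delta\sigma+S(\vp,\sigma),\\
\bm0&=\dv\W_{,\E},&\W_{,\E}&=\CC(\E(\bu)-\bE-\vp\E^*).\label{s:E}
\end{align}
\end{subequations}
Here $\E(\bu)$ is the symmetric gradient, $\CC$ the elasticity tensor, $\bE+\vp\E^*$ the stress-free strain and $\W_{,\E}$ the stress. Two drugs act through the sources $U$ and $S$, and a third control supplies nutrient at the boundary. A distinctive feature of the control problem in \cite{GLS2} is that the cost functional contains a multiple of
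\begin{align}\label{cost}
\int_Q n(\vp)\,|\W_{,\E}|^2\dx\,dt,\qquad\text{for instance with }n(\vp)=\max\big(0,\min(1,\tfrac12(1-\vp))\big).
\end{align}
This weight counts the stress in the host and ignores the stress in the tumour.

The quantity \eqref{cost} can decrease because the tumour shrinks or because it changes shape. This leads to the question studied here: \emph{how much can the host be relieved by a change of shape alone?} The total stress gives no indication. For isotropic swelling in an infinite isotropic medium it does not depend on the shape at all, by the Bitter--Crum theorem \cite{FPL}, and yet a flat tumour carries almost all of it by itself.

We first consider a tumour $E\subset\R^d$ with a sharp interface, and write $\HH(E)$ for the integral of the squared stress over $\R^d\setminus E$. The answer depends on the rank of the eigenstress $\tau=2\CC\E^*$, on the volume $V$ of $E$, and on the mean measure $A$ of the shadows of $E$, that is, of its projections onto hyperplanes. Our main result, Theorem \ref{thm:low}, is the inequality $\HH(E)\ge c\,\Phi(V,A)$, where
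\begin{align}\label{Phi}
\Phi(V,A):=\begin{cases}
\dfrac{V^2}{A^{d/(d-1)}}&\text{ if }\rank\tau\ge d-1,\\[3mm]
\dfrac{V^5}{A^6}\log\Big(2+\dfrac{A^3}{V^2}\Big)&\text{ if }d=3\text{ and }\rank\tau=1.
\end{cases}
\end{align}
No regularity or connectedness of $E$ is needed, and Theorem \ref{thm:up} shows that both cases are optimal. Thus a tumour can relieve its host by more than a fixed factor only by casting larger shadows. Roughening its boundary or becoming porous does not help.

The closest earlier results concern energies integrated over the whole space. Kn\"upfer and Kohn \cite{KK} proved that the minimum of perimeter plus elastic energy among inclusions of large volume $V$ is of order $V^{(2d-2)/(2d-1)}$ if $\E^*$ is compatible, i.e., a symmetrised tensor product. Otherwise the leading term is linear in $V$. Multi-well and geometrically nonlinear versions can be found in \cite{AKKR,KKO,RT}. For perimeter plus the magnetostatic energy of a domain in $\R^3$, Kn\"upfer and Nolte \cite{KN} found the order $V^{5/7}(\log V)^{1/7}$, see also \cite{KS}. By Corollary \ref{cor:scal}, both laws persist if the energy inside the inclusion is discarded and the perimeter is replaced by the mean shadow. Compatibility then plays no role, and the rank of $\tau$ decides which law applies.

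Less seems to be known about the stress in one phase. For composites, Chen and Lipton \cite{CL} give optimal lower bounds in terms of volume fractions. For isotropic swelling in the plane, $\HH(E)$ is a multiple of the exterior Dirichlet integral of the Cauchy transform of $\one_E$. In that special case our inequality, with the perimeter in place of $A$, follows from a theorem of Ahlfors and Beurling \cite{AB} and Painlev\'e's bound on analytic capacity.

The difficulty in general is that $\HH(E)$ gives no direct information inside $E$, while thin parts of the tumour can transmit forces over long distances. We use the fact, familiar from tensor tomography \cite{Shar}, that the longitudinal strain integrates to zero along straight lines. The ray transform of the host strain is therefore supported in the shadows of $E$, and an uncertainty principle bounds the mean strain in the tumour by the strain in the host. For degenerate $\tau$ in three dimensions, two further arguments are required. One is a positivity argument in the spirit of Allard \cite{All}, and the other is a logarithmic test function adapted to $E$.

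Section \ref{sec:pre} fixes the setting. We prove the lower bounds in Section \ref{sec:low} and their optimality in Section \ref{sec:up}, which also contains the sharp constants for isotropic swelling. In Section \ref{sec:ctrl} we return to \eqref{state} and \eqref{cost}.

\section{Mathematical setting and known results}\label{sec:pre}
\subsection{Notation and preliminaries}
We write $|\cdot|$ for the Lebesgue measure in $\R^d$ or in a hyperplane, and also for the Euclidean and Frobenius norms. Moreover, $E^c=\R^d\setminus E$, $P(E)$ is the perimeter, $\fint$ is an average, $\bm a\odot\bb$ is the symmetric part of $\bm a\otimes\bb$, and $x=(x',x_d)$. The divergence of a matrix field is taken row by row. Displacements belong to
\[
X:=\{\bv\in H^1_{\rm loc}(\R^d)^d:\nabla\bv\in L^2(\R^d)\}.
\]
Smooth compactly supported fields are dense in $X$ for the seminorm $\no{\nabla\bv}_{L^2}$, and Korn's inequality $\no{\nabla\bv}_{L^2}^2\le2\no{\E(\bv)}_{L^2}^2$ holds. The Fourier transform is $\hat f(\xi)=\int fe^{-ix\cdot\xi}\dx$. For $\bv\in X$ there is a measurable $\bb$ such that
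\begin{align}\label{grad}
\widehat{\nabla\bv}(\xi)=\bb(\xi)\otimes\xi\quad\text{for a.e. }\xi.
\end{align}

For $f\in L^1(\R^d)$ and $\omega\in\Sp^{d-1}$, the ray transform $R_\omega f(y):=\int_\R f(y+s\omega)\,ds$ belongs to $L^1(\omega^\perp)$, and its Fourier transform is the restriction of $\hat f$ to $\omega^\perp$. Polar coordinates give
\begin{align}\label{polar}
\fint_{\Sp^{d-1}}\int_{\omega^\perp}|\xi|\,g(\xi)\,d\xi\,d\omega=c_d\int_{\R^d}g\,d\xi\quad\text{for all Borel }g\ge0.
\end{align}
In particular, an identity valid a.e.~in $\R^d$ is valid a.e.~in $\omega^\perp$ for a.e.~$\omega$. For $F\in L^2(\R^d)$ we set
\begin{align}\label{q}
q_F(\omega):=\int_{\omega^\perp}|\xi|\,|\hat F(\xi)|^2\,d\xi,\quad\text{so that}\quad\fint_{\Sp^{d-1}}q_F\,d\omega=(2\pi)^dc_d\no{F}_{L^2}^2.
\end{align}

Let $E$ be a Borel set of finite measure. Its thickness, its shadow and its \emph{mean shadow} are
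\[
\ell_\omega(x):=\int_\R\one_E(x+s\omega)\,ds,\qquad E_\omega:=\{y\in\omega^\perp:\ell_\omega(y)>0\},\qquad A(E):=\fint_{\Sp^{d-1}}|E_\omega|\,d\omega.
\]
The mean shadow is monotone under inclusion. On every line with $0<\ell_\omega<\infty$, the variation of $\one_E$ is at least $2$. Hence
\begin{align}\label{AP}
A(E)\le\tfrac12P(E).
\end{align}

\subsection{Assumptions and known results}
We work under the following hypotheses.
\begin{enumerate}[label=$(\mathrm{A\arabic*})$,ref=$\mathrm{A\arabic*}$]
\item\label{ass:C} The tensor $\CC$ is a constant symmetric linear map of $\R^{d\times d}_{\rm sym}$ into itself, and $\E:\CC\E\ge c_0|\E|^2$ with $c_0>0$.
\item\label{ass:tau} The matrices $\bE$ and $\E^*\ne0$ are constant and symmetric, and $\tau:=2\CC\E^*$.
\item\label{ass:E} The tumour $E\subset\R^d$ is a Borel set of volume $V:=|E|\in(0,\infty)$.
\end{enumerate}
Only in Section \ref{sec:ctrl} do we also need the following.
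\begin{enumerate}[resume*]
\item\label{ass:dom} The set $\Omega$ is a bounded Lipschitz domain, $\Omega_0\Subset\Omega$ is open, and $O:=\Omega\setminus\overline{\Omega_0}$ is a connected Lipschitz domain. The weight $n$ is the one in \eqref{cost}.
\end{enumerate}
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, $\CC$ and $\E^*$, and $a\simeq b$ means $ca\le b\le Ca$.

By the Lax--Milgram theorem there is $\bu_E\in X$, unique up to constants, such that
\begin{align}\label{eq}
\int_{\R^d}\St_E:\nabla\bv\dx=0\quad\forall\,\bv\in X,\qquad\St_E:=\CC\E(\bu_E)-\tau\one_E.
\end{align}
This is \eqref{s:E} for $\vp=2\one_E-1$, with the displacement measured from the stress-free state of the host. The \emph{host stress} is
\[
\HH(E):=\int_{E^c}|\St_E|^2\dx\simeq\int_{E^c}|\E(\bu_E)|^2\dx.
\]
Testing \eqref{eq} with $\bu_E$ yields
\begin{align}\label{energy}
c_0\no{\E(\bu_E)}_{L^2}^2\le\tau:\int_E\E(\bu_E)\dx,\qquad\text{and hence}\qquad\HH(E)\le CV.
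\end{align}
In terms of the slenderness $N:=A^d/V^{d-1}$, the two cases of \eqref{Phi} are $VN^{-1/(d-1)}$ and $VN^{-2}\log(2+N)$. So $\Phi$ is decreasing in $A$, and both $\Phi(V,A(E))$ and $\HH(E)$ scale like the volume under dilations. We set $\Phi=0$ if $V=0$ or $A=\infty$.

We use two classical results in $\R^2$, see \cite[Chs.~I, II and V]{Stein}. The first is Sobolev's inequality: a function $g$ with $\int|\xi||g|^2\,d\xi<\infty$ is the Fourier transform of some $G\in L^4(\R^2)$, and
\begin{align}\label{Sob}
\no{G}_{L^4}^2\le C\int_{\R^2}|\xi||g|^2\,d\xi.
\end{align}
For the second, let $\mathcal M$ be the centred Hardy--Littlewood maximal operator, and let $K$ be a matrix kernel that is smooth away from $0$, homogeneous of degree $-2$, and of mean zero on the unit circle. Then the sublinear operator
\begin{align}\label{CZ}
\mathcal TG(y):=\mathcal M|G|(y)+\sup_{\rho>0}\Big|\int_{|z-y|>\rho}K(z-y):G(z)\,dz\Big|
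\end{align}
is of weak type $(1,1)$ and bounded on $L^4(\R^2)$.

\section{Lower bounds for the host stress}\label{sec:low}
\begin{thm}\label{thm:low}
Under \eqref{ass:C}--\eqref{ass:E}, there is a constant $c>0$, independent of $E$, such that
\[
\HH(E)\ge c\,\Phi(V,A(E))\ge c\,\Phi(V,P(E)).
\]
\end{thm}

\begin{remark}
The proof uses only that $\CC$ is bounded and coercive and that $\tau\neq0$ is constant. Theorem \ref{thm:low} therefore also holds for \eqref{eq} with a measurable tensor $\CC(x)$, the constant depending on $\tau$ and on the ellipticity bounds. This includes a homogeneous tumour in a softer, heterogeneous host.
\end{remark}

The second inequality follows from \eqref{AP}. The first is proved in the next four subsections, where we assume $A:=A(E)<\infty$ and abbreviate
\begin{align}\label{delta}
e:=\E(\bu_E),\qquad\HH:=\HH(E),\qquad\delta:=V^{-1}A^{\frac d{2(d-1)}}\HH^{\frac12}.
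\end{align}
If $\rank\tau\ge d-1$, the assertion is that $\delta\ge c$.

\subsection{The mean strain in the tumour}
The first step does not use the equilibrium equation.

\begin{lem}\label{lem:ray}
There is a constant $C$ depending only on $d$ such that, for all $\bv\in X$,
\[
\Big|\int_E\E(\bv)\dx\Big|^2\le CA^{\frac d{d-1}}\int_{E^c}|\E(\bv)|^2\dx.
\]
\end{lem}

\begin{remark}
With $P(E)$ in place of $A$, an estimate of this kind can also be derived from the Korn inequality for functions with a small jump set of Cagnetti, Chambolle and Scardia \cite{CCS}. We do not use that result.
\end{remark}

\begin{proof}
Put $G:=\one_E\E(\bv)\in L^1\cap L^2$, $F:=\one_{E^c}\E(\bv)$ and $D:=\int G\dx$. The function $a:=R_\omega(\omega\cdot G\omega)$ vanishes a.e.~outside $E_\omega$ and has integral $\omega\cdot D\omega$. By \eqref{grad}, for a.e.~$\omega$ and a.e.~$\xi\in\omega^\perp$,
\[
\omega\cdot(\hat G+\hat F)(\xi)\,\omega=(\bb(\xi)\cdot\omega)(\xi\cdot\omega)=0.
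\]
Hence $\hat a=-\omega\cdot\hat F\omega$ on $\omega^\perp$, and $\int_{\omega^\perp}|\xi||\hat a|^2\,d\xi\le q_F(\omega)<\infty$ for a.e.~$\omega$. Since $\hat a$ is bounded, it follows that $a\in L^2(\omega^\perp)$. We split the frequencies at $|\xi|=\rho$ and use $|\hat a|^2\le\no{a}_{L^1}^2\le|E_\omega|\no{a}_{L^2}^2$ to get
\[
\no{a}_{L^2}^2\le C\rho^{d-1}|E_\omega|\,\no{a}_{L^2}^2+C\rho^{-1}q_F(\omega).
\]
With $\rho=c|E_\omega|^{-1/(d-1)}$ the first term on the right can be absorbed, and so
\[
|\omega\cdot D\omega|^2\le|E_\omega|\,\no{a}_{L^2}^2\le C|E_\omega|^{\frac d{d-1}}q_F(\omega).
\]
Now take fourth roots and average over $\omega$. As $\frac d{4(d-1)}+\frac14\le1$, H\"older's inequality and \eqref{q} give
\[
\fint_{\Sp^{d-1}}|\omega\cdot D\omega|^{\frac12}\,d\omega\le CA^{\frac d{4(d-1)}}\no{F}_{L^2}^{\frac12}.
\]
The left-hand side is a continuous function of the symmetric matrix $D$, homogeneous of degree $\frac12$ and positive for $D\ne0$. It is therefore at least $c|D|^{1/2}$.
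\end{proof}

Lemma \ref{lem:ray} and \eqref{energy} show that $\no{e}_{L^2}^2\le C\delta V$. By the Cauchy--Schwarz inequality,
\begin{align}\label{small}
\int_E|\CC e|\dx\le C\delta^{\frac12}V.
\end{align}
So if $\delta$ were small, the stress in the tumour would be close to the constant $-\tau$. It remains to see how much stress the host needs in order to balance this.

\subsection{The planar case}
Let $d=2$. Since $\St_E=(S_{ij})$ is symmetric and divergence free, the symmetric field
\[
\begin{pmatrix}S_{22}&-S_{12}\\-S_{12}&S_{11}\end{pmatrix}
\]
has curl-free rows, and so it equals $\nabla\bv=\E(\bv)$ for some $\bv\in X$. Lemma \ref{lem:ray} gives $|\int_E\St_E\dx|\le C\delta V$. Together with \eqref{small}, this implies
\[
|\tau|V=\Big|\int_E(\CC e-\St_E)\dx\Big|\le C(\delta^{\frac12}+\delta)V.
\]
Hence $\delta\ge c$ for every $\tau\ne0$.

\subsection{Eigenstresses of rank at least two}
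In three dimensions we project the equilibrium equation onto a plane, and then apply the following lemma. It is a form of the principle behind Allard's strong constancy lemma \cite{All}, see also \cite{DPR}, namely that a sign condition turns a weak $L^1$-estimate into a strong one. Our proof uses Stein's reverse weak type inequality \cite{SteinL}.

\begin{lem}\label{lem:pos}
Let $\ell\in L^1(\R^2)$ be non-negative and vanish outside a set $Y$ of finite measure. Suppose that $\nabla\ell=\dv(G_1+G_2)$ in the sense of distributions, with matrix fields $G_1\in L^1(\R^2)$ and $G_2\in L^4(\R^2)$. Then, with a universal constant $C$,
\[
\int_{\R^2}\ell\,dy\le C\big(\no{G_1}_{L^1}+|Y|^{\frac34}\no{G_2}_{L^4}\big).
\]
\end{lem}

\begin{proof}
Let $G=G_1+G_2$. For $y\in\R^2$ and $\rho>0$ we test the equation with the Lipschitz field
\[
\bv(z)=\frac{z-y}{2\pi\max(\rho,|z-y|)^2}.
\]
This is justified by mollification and a cut-off at a large radius $R$. The terms containing the gradient of the cut-off are bounded by $CR^{-2}(\no{\ell}_{L^1}+\no{G_1}_{L^1}+R^{3/2}\no{G_2}_{L^4})$, which tends to zero. We obtain
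\[
\fint_{B_\rho(y)}\ell\,dz=\frac12\fint_{B_\rho(y)}\tr G\,dz+\int_{|z-y|>\rho}K(z-y):G(z)\,dz,\qquad K(z)=\frac{|z|^2I-2z\otimes z}{2\pi|z|^4}.
\]
Because $\ell\ge0$, it follows that $\mathcal M\ell\le\mathcal TG_1+\mathcal TG_2$, with $\mathcal T$ as in \eqref{CZ}.

For $\lambda>0$, the Calder\'on--Zygmund decomposition provides disjoint squares that cover $\{\ell>\lambda\}$ up to a null set, and on each of which the mean of $\ell$ lies in $(\lambda,4\lambda]$. On these squares $\mathcal M\ell>\lambda/(2\pi)$. Thus
\[
\int_{\R^2}\ell\,dy\le\lambda|Y|+4\lambda\big|\{\mathcal M\ell>\tfrac\lambda{2\pi}\}\big|\le\lambda|Y|+C\no{G_1}_{L^1}+C\lambda^{-3}\no{G_2}_{L^4}^4.
\]
Optimising in $\lambda$ proves the lemma.
\end{proof}

Now let $d=3$ and $\rank\tau\ge2$. There is a unit vector $\bm k$ with $|\tau\xi|\ge c|\xi\times\bm k|$ for all $\xi$. If $|\omega\cdot\bm k|\ge\frac12$, then $|\xi\times\bm k|\ge\frac12|\xi|$ on $\omega^\perp$. Hence there is a linear map $\Lambda:\R^3\to\omega^\perp$ with $|\Lambda|\le C$ and $\Lambda\tau\xi=\xi$ for all $\xi\in\omega^\perp$. With $F_1:=\one_E\CC e$ and $F_2:=\one_{E^c}\St_E$, equation \eqref{eq} becomes
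\begin{align}\label{Feq}
\widehat{\one_E}(\xi)\,\tau\xi=\big(\hat F_1(\xi)+\hat F_2(\xi)\big)\xi\quad\text{for a.e. }\xi\in\R^3.
\end{align}
The condition $|\omega\cdot\bm k|\ge\frac12$ holds on half of the sphere. Each of the functions $|E_\omega|$ and $q_{F_2}(\omega)$ exceeds five times its mean on at most one fifth of the sphere. By \eqref{q} we can therefore fix $\omega$ such that \eqref{Feq} holds a.e.~on $\omega^\perp$ and
\[
|\omega\cdot\bm k|\ge\tfrac12,\qquad|E_\omega|\le5A,\qquad q_{F_2}(\omega)\le C\HH.
\]
We identify $\omega^\perp$ with $\R^2$ and define $2\times2$ matrix fields by $\hat G_j(\xi):=\Lambda\hat F_j(\xi)|_{\omega^\perp}$ for $\xi\in\omega^\perp$. Then $G_1=\Lambda(R_\omega F_1)|_{\omega^\perp}$, and \eqref{small} and \eqref{Sob} give
\[
\no{G_1}_{L^1}\le C\delta^{\frac12}V,\qquad\no{G_2}_{L^4}\le C\HH^{\frac12}.
\]
Applying $\Lambda$ to \eqref{Feq} shows that $\nabla\ell_\omega=\dv(G_1+G_2)$, where we may replace $G_2$ by its real part. By Lemma \ref{lem:pos},
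\[
V=\int_{\omega^\perp}\ell_\omega\,dy\le C\big(\delta^{\frac12}V+A^{\frac34}\HH^{\frac12}\big)=C(\delta^{\frac12}+\delta)V.
\]
So $\delta\ge c$, and the first case of Theorem \ref{thm:low} is proved.

Let us apply this case with $\CC$ the identity and $\tau=I$, and compare with the upper bound in \eqref{energy}. We recover the purely geometric inequality
\begin{align}\label{iso}
N=A^d/V^{d-1}\ge c.
\end{align}

\subsection{Eigenstresses of rank one}
Let $d=3$. After a rotation, $\tau=\tau_0\,\be_3\otimes\be_3$ with $\tau_0\ne0$. After a dilation by the factor $A/V$, we have $V=A=N$, and the claim becomes
\begin{align}\label{claim}
\HH\ge cN^{-1}\log(2+N).
\end{align}

\paragraph{Step 1: covering most of the tumour.} For every $\omega$, Fubini's theorem gives
\[
|\{x\in E:\ell_\omega(x)\le\tfrac18\}|\le\tfrac18|E_\omega|.
\]
Let $E'$ be the set of those $x\in E$ for which $\ell_\omega(x)>\frac18$ on at least half of the sphere. Averaging over $\omega$, we find $\frac12|E\setminus E'|\le\frac18A$, that is, $|E'|\ge\frac34N$. For $x\in E'$,
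\[
\frac1{16}\le\fint_{\Sp^2}\ell_\omega(x)\,d\omega=\frac1{2\pi}\int_E\frac{dz}{|x-z|^2}=\frac1\pi\int_0^\infty\frac{|E\cap B_\rho(x)|}{\rho^3}\,d\rho.
\]
Fix $\theta>0$ so small that $\int_0^\infty\min(\frac{4\pi}3,\theta\rho^{-3/2})\,d\rho<\frac\pi{16}$. Then every $x\in E'$ has a radius $\rho_x$ with
\[
\theta\rho_x^{3/2}<|E\cap B_{\rho_x}(x)|\le\min(\tfrac{4\pi}3\rho_x^3,N),\qquad\text{whence}\qquad c\le\rho_x\le CN^{\frac23}.
\]
By Vitali's lemma there are disjoint balls $B_{\rho_i}(x_i)$ of this family such that the balls $B_{5\rho_i}(x_i)$ cover $E'$. Their radii satisfy $\sum_i\rho_i\le C\sum_i\rho_i^{3/2}\le CN$. The ball $B_{5\rho_i}(x_i)$ meets at most $C\rho_i$ of the layers $\R^2\times[j,j+1)$, $j\in\mathbb Z$.

In view of \eqref{iso}, we can thus choose $L=C_1N$, with a large constant $C_1$, such that $L\ge2+N$ and $E'$ is covered by at most $L/4$ cylinders of the form
\[
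\{x'\in\R^2:|x'-y|\le L^{\frac34}\}\times[j,j+1),\qquad y\in\R^2,\ j\in\mathbb Z.
\]
Let $m_j$ be the number of cylinders in layer $j$ and let $J:=\{j:m_j\ge1\}$. Then
\begin{align}\label{count}
\#J\le\sum_{j\in J}m_j^{\frac12}\le\sum_{j\in J}m_j\le\frac L4.
\end{align}

\paragraph{Step 2: the test function.} The logarithmic cut-off
\[
\lambda(x'):=\min\Big(1,\frac{4\log_+(L/|x'|)}{\log L}\Big)
\]
equals $1$ for $|x'|\le L^{3/4}$, vanishes for $|x'|\ge L$, and satisfies
\[
\no{\nabla\lambda}_{L^\infty}\le CL^{-\frac34},\qquad\no{\nabla\lambda}_{L^2(\R^2)}^2+L^{-2}\no{\lambda}_{L^2(\R^2)}^2\le\frac C{\log L}.
\]
For $j\in J$, let $\lambda_j$ be the maximum of the translates $\lambda(\cdot-y)$ over the $m_j$ cylinders in layer $j$. It obeys the same Lipschitz bound, and the same $L^2$-bound multiplied by $m_j$. Let $\zeta$ be the continuous function that vanishes outside $(0,L+1)$, is affine on $[0,1]$ and on $[1,L+1]$, and has $\zeta(1)=1$. We define
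\[
v(x):=\sum_{j\in J}\zeta(x_3-j)\,\lambda_j(x').
\]
Then $\pd_3v=v_1-v_2$, where
\[
v_1=\sum_{j\in J}\one_{[0,1)}(x_3-j)\,\lambda_j(x'),\qquad v_2=\frac1L\sum_{j\in J}\one_{[1,L+1)}(x_3-j)\,\lambda_j(x').
\]
We have $0\le v_1\le1$, $v_1=1$ on $E'$, and $0\le v_2\le\frac14$ by \eqref{count}. Also $|\nabla_{x'}v|\le C\,\#J\,L^{-3/4}$. Consequently,
\begin{align}\label{v1}
\int_E\pd_3v\dx\ge\frac N2,\qquad\no{\nabla v}_{L^\infty}\le CN^{\frac14}.
\end{align}
The summands of $v_1$ have disjoint supports, so $\no{v_1}_{L^2}^2\le\sum_jm_j\no{\lambda}_{L^2}^2\le CL^3/\log L$. For the other terms, the triangle inequality gives
\[
\no{v_2}_{L^2}+\no{\nabla_{x'}v}_{L^2}\le C\sum_{j\in J}m_j^{\frac12}\Big(L^{-\frac12}\no{\lambda}_{L^2}+L^{\frac12}\no{\nabla\lambda}_{L^2}\Big)\le\frac{CL^{\frac32}}{(\log L)^{\frac12}}.
\]
Altogether,
\begin{align}\label{v2}
\no{\nabla v}_{L^2}^2\le\frac{CN^3}{\log(2+N)}.
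\end{align}

\paragraph{Step 3: conclusion.} We test \eqref{eq} with $v\be_3$ and use \eqref{small}, \eqref{v1} and \eqref{v2}:
\[
\frac{|\tau_0|}2N\le\no{\nabla v}_{L^\infty}\int_E|\CC e|\dx+\no{\nabla v}_{L^2}\HH^{\frac12}\le CN^{\frac54}\delta^{\frac12}+CN\eta,\qquad\eta^2:=\frac{N\HH}{\log(2+N)}.
\]
By \eqref{delta}, $\delta=\eta N^{-3/4}(\log(2+N))^{1/2}$. Hence, by \eqref{iso},
\[
N^{\frac14}\delta^{\frac12}=\eta^{\frac12}N^{-\frac18}(\log(2+N))^{\frac14}\le C\eta^{\frac12}.
\]
We arrive at $1\le C(\eta^{1/2}+\eta)$. So $\eta\ge c$, which is \eqref{claim}, and the proof of Theorem \ref{thm:low} is complete.\qed

\section{Optimality of the bounds}\label{sec:up}
\subsection{Lenses and needles}
\begin{thm}\label{thm:up}
Under \eqref{ass:C}--\eqref{ass:tau}, there is $N_0>0$ with the following property. For all $V,a>0$ with $a^d/V^{d-1}\ge N_0$, there is a convex set $E$ such that $|E|=V$, $P(E)\le a$ and $\HH(E)\le C\,\Phi(V,a)$. Consequently,
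\[
\inf_{|E|=V,\ A(E)\le a}\HH(E)\ \simeq\ \inf_{|E|=V,\ P(E)\le a}\HH(E)\ \simeq\ \Phi(V,a).
\]
\end{thm}

The shapes are those known from \cite{KK} and \cite{KN}. For an incompatible misfit the lens carries a stress of order one, and we have to check that this stress stays inside the lens.

\begin{proof}
The last assertion follows from the first, Theorem \ref{thm:low} and \eqref{AP}.

Let $\rank\tau\ge d-1$. For $0<r\le R$, put $\gamma(x'):=r(1-|x'|/R)_+$ and $E:=\{|x_d|<\gamma(x')\}$. Then $|E|\simeq rR^{d-1}$ and $P(E)\le CR^{d-1}$. The compactly supported Lipschitz function
\[
\psi(x):=\max\big(-\gamma(x'),\min(x_d,\gamma(x'))\big)\,\min\big(1,(2-|x_d|/R)_+\big)
\]
satisfies $\nabla\psi=\one_E\be_d+\bm\varrho$, where $|\bm\varrho|\le2r/R$ and $\bm\varrho$ vanishes outside $\{|x'|\le R,\,|x_d|\le2R\}$. The map $\bb\mapsto\CC(\bb\odot\be_d)\be_d$ is positive definite, so we can choose $\bb$ such that
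\[
\St_0:=\CC(\bb\odot\be_d)-\tau\quad\text{satisfies}\quad\St_0\be_d=\bm0.
\]
The field $\Sigma:=(\pd_d\psi)\St_0-(\St_0\nabla\psi)\otimes\be_d$ is divergence free. Both $\Sigma$ and $\CC\E(\psi\bb)-\tau\one_E$ differ from $\one_E\St_0$ by at most $C|\bm\varrho|$. For $\bz:=\bu_E-\psi\bb$, equation \eqref{eq} therefore gives
\[
\int_{\R^d}\CC\E(\bz):\nabla\bz\dx=\int_{\R^d}\big(\Sigma-\CC\E(\psi\bb)+\tau\one_E\big):\nabla\bz\dx\le C\no{\bm\varrho}_{L^2}\no{\nabla\bz}_{L^2}.
\]
Outside $E$ we have $\E(\bu_E)=\E(\bz)+\bb\odot\bm\varrho$. With Korn's inequality we conclude that
\[
\HH(E)\le C\no{\bm\varrho}_{L^2}^2\le Cr^2R^{d-2}\le C|E|^2R^{-d}.
\]
It remains to take $R^{d-1}=ca$ with $c$ small and to determine $r$ from $|E|=V$. Then $r\le R$ if $N_0$ is large.

Now let $d=3$ and $\tau=\tau_0\,\be_3\otimes\be_3$. By \eqref{grad}, the Fourier transform of $\tau:\nabla\bu_E$ is bounded by $C|\xi_3||\xi|^{-1}|\widehat{\nabla\bu_E}|$. So \eqref{energy}, Plancherel's theorem and Korn's inequality give, for every $E$,
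\begin{align}\label{mag}
\HH(E)\le C\no{\E(\bu_E)}_{L^2}^2\le C\int_{\R^3}\frac{\xi_3^2}{|\xi|^2}\,|\widehat{\one_E}|^2\,d\xi.
\end{align}
Let $E$ be the spheroid with semi-axes $r,r,R$ along the coordinate axes, where $\kappa:=r/R\le1$. Then $P(E)\le CrR$, and $\widehat{\one_E}$ is a radial function of $(r\xi',R\xi_3)$. In polar coordinates for this variable, \eqref{mag} becomes
\[
\HH(E)\le C|E|\int_0^1\frac{\kappa^2s^2\,ds}{1-s^2+\kappa^2s^2}\le C|E|\int_0^1\frac{\kappa^2\,ds}{\max(1-s,\kappa^2)}=C|E|\kappa^2\Big(1+2\log\frac1\kappa\Big).
\]
We take $rR=ca$ and $\frac{4\pi}3r^2R=V$. Then $\kappa\simeq V^2/a^3$, so $\kappa\le1$ for large $N_0$, and the claim follows.
\end{proof}

If spreading out has a price, we obtain a scaling law in the volume alone.

\begin{cor}\label{cor:scal}
Suppose \eqref{ass:C}--\eqref{ass:tau} and $V\ge2$. The infima of $A(E)+\HH(E)$ and of $P(E)+\HH(E)$ over all sets of volume $V$ are both comparable to
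\[
\Theta(V):=\begin{cases}V^{\frac{2d-2}{2d-1}}&\text{ if }\rank\tau\ge d-1,\\ V^{\frac57}(\log V)^{\frac17}&\text{ if }d=3\text{ and }\rank\tau=1.\end{cases}
\]
\end{cor}

\begin{proof}
A direct computation gives $\Phi(V,\Theta(V))\simeq\Theta(V)$. So either $A(E)\ge\Theta(V)$, or $\HH(E)\ge c\,\Theta(V)$ by Theorem \ref{thm:low}. For the upper bound we use Theorem \ref{thm:up} with $a=\Theta(V)$ if $V$ is large, and a ball otherwise.
\end{proof}

\begin{remark}
The right-hand side of \eqref{mag} is a multiple of the magnetostatic energy, so Corollary \ref{cor:scal} contains the lower bound of \cite{KN}. It also contains the lower bound of \cite{KK} for compatible misfits in dimensions two and three. Indeed, for fixed $\E^*$ the minimal elastic energies belonging to any two elasticity tensors are comparable. We may thus choose $\CC$ with $\CC\E^*$ invertible, and $\HH(E)$ is bounded by a multiple of the corresponding energy.
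\end{remark}

\subsection{Sharp constants for isotropic swelling}
We do not know the best constant in Theorem \ref{thm:low}. For isotropic swelling, however, integrating over planes instead of lines gives a related inequality with a sharp constant. Let $w(\nu)$ denote the width of $E$ in the direction $\nu$.

\begin{thm}\label{thm:iso}
Under \eqref{ass:C}--\eqref{ass:E}, let $d=3$, $\CC\E=2\mu_0\E+\lambda_0(\tr\E)I$ and $\tau=\tau_0I$, and put $s_0:=2\mu_0\tau_0/(\lambda_0+2\mu_0)$. If $E$ is bounded, then
\[
\frac4\pi\,s_0^2V^2\Big(\fint_{\Sp^2}w^3\,d\nu\Big)^{-1}\le\HH(E)\le\frac23\,s_0^2V.
\]
For balls, both inequalities are equalities.
\end{thm}

The upper bound is an elementary companion of the Bitter--Crum theorem, included for comparison. It says that no tumour stresses its host more than a ball of the same volume.

\begin{proof}
Let $p$ be the Newtonian potential with $\Delta p=\one_E$. Then $\bu_E=\tau_0(\lambda_0+2\mu_0)^{-1}\nabla p$ and $\St_E=s_0(\nabla^2p-\one_EI)$. Put $G:=\one_E\nabla^2p$ and $F:=\one_{E^c}\nabla^2p$, so that $\HH(E)=s_0^2\no{F}_{L^2}^2$. We have $\no{\nabla^2p}_{L^2}^2=V$ and $|G|^2\ge\frac13(\tr G)^2=\frac13\one_E$, which gives the upper bound.

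For the lower bound, let $a_\nu(s)$ be the integral of $\tr G-\nu\cdot G\nu$ over the plane $\{x\cdot\nu=s\}$. The matrix $(\hat G+\hat F)(\rho\nu)$ is a multiple of $\nu\otimes\nu$, and $\tr F=0$. Hence, for a.e.~$(\nu,\rho)\in\Sp^2\times\R$,
\[
\hat a_\nu(\rho)=\hat F(\rho\nu):(\nu\otimes\nu-\tfrac13I),\qquad|\hat a_\nu(\rho)|^2\le\tfrac23|\hat F(\rho\nu)|^2.
\]
Plancherel's theorem in three dimensions and in one dimension gives
\[
\no{F}_{L^2}^2=\frac1{4\pi^2}\fint_{\Sp^2}\int_\R\rho^2|\hat F(\rho\nu)|^2\,d\rho\,d\nu\ge\frac3{4\pi}\fint_{\Sp^2}\no{a_\nu'}_{L^2}^2\,d\nu.
\]
For a.e.~$\nu$, the function $a_\nu$ thus lies in $H^1(\R)$ and vanishes outside an interval of length $w(\nu)$. Integrating by parts about the midpoint of this interval, we get $(\int a_\nu\,ds)^2\le\frac1{12}w(\nu)^3\no{a_\nu'}_{L^2}^2$. The mean of $\int a_\nu\,ds$ over $\nu$ is $\frac23\int\tr G\dx=\frac23V$. By the Cauchy--Schwarz inequality,
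\[
\frac49V^2\le\frac1{12}\fint_{\Sp^2}w^3\,d\nu\;\cdot\;\frac{4\pi}3\no{F}_{L^2}^2,
\]
which is the lower bound. For a ball, $w^3=6V/\pi$ and the two bounds coincide.
\end{proof}

\section{The stress term in the optimal control problem}\label{sec:ctrl}
We now return to a bounded domain and a diffuse interface. The only equation used is \eqref{s:E}, without boundary conditions, so the following result is independent of the applied loads and of the controls.

\begin{thm}\label{thm:ctrl}
Under \eqref{ass:C}, \eqref{ass:tau} and \eqref{ass:dom}, let $\vp\in L^2(\Omega)$ and $\bu\in H^1(\Omega)^d$ satisfy \eqref{s:E} in the sense of distributions in $\Omega$. Suppose that $E:=\{\vp>0\}\subset\Omega_0$. Then
\begin{align}\label{diffuse}
\int_\Omega n(\vp)|\W_{,\E}|^2\dx+\int_\Omega(|\vp|-1)^2\dx\ge c_*\,\Phi(|E|,A(E)).
\end{align}
The constant $c_*>0$ depends only on $\CC$, $\E^*$ and the pair $(\Omega_0,\Omega)$, and it is unchanged when this pair is dilated.
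\end{thm}

The weak solutions of \eqref{state} in \cite[Thm.~1]{GLS2} satisfy \eqref{s:E} for a.e.~$t$. So for every therapy under which $E_t:=\{\vp(t)>0\}$ stays in $\Omega_0$,
\[
\int_Qn(\vp)|\W_{,\E}|^2\dx\,dt\ge c_*\int_0^T\Phi(|E_t|,A(E_t))\,dt-\int_Q(|\vp|-1)^2\dx\,dt.
\]
The last term measures the deviation from the pure phases. For a transition layer of unit width it scales like the area of the interface, whereas $\Phi$ scales like the volume. The estimate is thus relevant for tumours that are large compared with the layer.

\begin{proof}
In this proof the constants may also depend on $(\Omega_0,\Omega)$. We may assume $|E|>0$, and we denote the left-hand side of \eqref{diffuse} by $\mathcal I$. Write $\vp=2\one_E-1+\vartheta$, so that $\vartheta^2=(|\vp|-1)^2$. With $\bz:=\bu-(\bE-\E^*)x$ we have
\[
\W_{,\E}=\CC\E(\bz)-\tau\one_E-\vartheta\,\CC\E^*.
\]
Since $n(\vp)\ge\frac12$ on $\Omega\setminus E$, it follows that $\no{\W_{,\E}}_{L^2(\Omega\setminus E)}^2+\no{\E(\bz)}_{L^2(\Omega\setminus E)}^2\le C\mathcal I$. By Korn's inequality on $O\subset\Omega\setminus E$, we can subtract an infinitesimal rigid motion from $\bz$ to achieve $\no{\bz}_{L^2(O)}^2\le C\mathcal I$.

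Take $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ near $\overline{\Omega_0}$, and extend $\zeta\bz$ by zero. Then $\no{\E(\zeta\bz)}_{L^2(E^c)}^2\le C\mathcal I$ and
\begin{align}\label{cut}
\CC\E(\zeta\bz)-\tau\one_E=\zeta\W_{,\E}+\zeta\vartheta\,\CC\E^*+\CC(\bz\odot\nabla\zeta).
\end{align}
The last two terms have $L^2$-norm at most $C\mathcal I^{1/2}$. Let $\bv:=\zeta\bz-\bu_E\in X$, and let $\bar\bv$ be its mean over $\Omega$. We test \eqref{s:E} with $\zeta(\bv-\bar\bv)$. As $\nabla\zeta$ is supported in $O$, Poincar\'e's inequality gives
\[
\Big|\int_\Omega\zeta\W_{,\E}:\nabla\bv\dx\Big|=\Big|\int_O\W_{,\E}:\big((\bv-\bar\bv)\otimes\nabla\zeta\big)\dx\Big|\le C\mathcal I^{\frac12}\no{\nabla\bv}_{L^2}.
\]
Multiplying \eqref{cut} by $\nabla\bv$, integrating and subtracting \eqref{eq}, we find $c_0\no{\E(\bv)}_{L^2}^2\le C\mathcal I^{1/2}\no{\nabla\bv}_{L^2}$. By Korn's inequality $\no{\E(\bv)}_{L^2}^2\le C\mathcal I$, and therefore
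\begin{align}\label{HI}
\HH(E)\le C\no{\E(\zeta\bz)}_{L^2(E^c)}^2+C\no{\E(\bv)}_{L^2}^2\le C\mathcal I.
\end{align}
Now Theorem \ref{thm:low} yields \eqref{diffuse}. Both sides of \eqref{HI} scale like the volume under dilations, which gives the invariance of the constant.
\end{proof}

\begin{remark}
The other weight proposed in \cite{GLS2} is the indicator function of an organ. The stress in an organ admits no bound like Theorem \ref{thm:low}. By Eshelby's theorem \cite{Esh}, the strain $\E(\bu_E)$ is constant inside an ellipsoid $E$, and this constant is unchanged by dilations. By linearity, a tumour filling the shell between two concentric similar ellipsoids exerts no stress on an organ in its cavity.
\end{remark}

Finally, the deviation from the pure phases and the mean shadow are both controlled by the Ginzburg--Landau energy. This gives a bound in terms of the volume alone, which exceeds the isoperimetric order $V^{(d-1)/d}$.

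\begin{cor}
In the setting of Theorem \ref{thm:ctrl}, let $\Psi(s)=\frac14(s^2-1)^2$. Suppose that $\vp\in H^1(\Omega)$, that $\vp\le-\frac12$ a.e.~in $O$, and that $V:=|E|\ge2$. Then, with a constant $c_*>0$ of the same kind,
\[
\int_\Omega\Big(\frac12|\nabla\vp|^2+\Psi(\vp)+n(\vp)|\W_{,\E}|^2\Big)\dx\ge c_*\,\Theta(V).
\]
\end{cor}

\begin{proof}
For $s\in(-\frac12,0)$ we have $E\subset\{\vp>s\}\subset\overline{\Omega_0}$ up to null sets. The Modica--Mortola argument, \eqref{AP} and the monotonicity of $A$ give
\[
\int_\Omega\Big(\frac12|\nabla\vp|^2+\Psi(\vp)\Big)\dx\ge\int_\Omega\sqrt{2\Psi(\vp)}\,|\nabla\vp|\dx\ge\int_{-1/2}^0\sqrt{2\Psi(s)}\,P(\{\vp>s\})\,ds\ge cA(E).
\]
Moreover, $(|\vp|-1)^2\le4\Psi(\vp)$. By \eqref{HI}, the integral in the statement therefore controls $A(E)+\HH(E)$, and Corollary \ref{cor:scal} applies.
\end{proof}

\end{document}
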